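# Q-TEAM: Quantized Team Aggregation for Near-Minimax Decentralized Estimation on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian estimation when the samples are spread over an arbitrary multi-hop network and every link has its own bit budget. Minimax rates were known when all workers speak directly to a server or write on a shared blackboard. We show that on every undirected network the rate is governed by one explicit function of the minimum cuts, which we call the effective sample size. The converse holds for all interactive protocols and for every prior. It says that the network is no more informative than a certain number of centralized samples plus a certain number of bits. The upper bound is attained by *quantized team aggregation (Q-TEAM)*, which assigns each coordinate to a connected team of workers and rounds partial sums stochastically at each hop. For Sobolev classes of smoothness α and n workers, the minimax risk is within a factor $O((\log 2n)^{\alpha/(\alpha+1)})$ of our formula, for all budgets and sample sizes. On networks of bounded path length the factor is a constant. We also find the rate of a chain up to constants, which shows that the logarithmic factor cannot be reduced in general.

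## I. Introduction

Sensors, phones and edge servers seldom have a direct line to the machine that needs their data. Their messages pass through gateways and peers, over links of very different capacities. A relay may hold data of its own, combine what it hears, and answer its neighbors. The accuracy that such a system can reach therefore depends on its topology as well as on the amount of data.

The statistical cost of limited communication is well understood when all workers talk to one server or to one blackboard, both for mean estimation [1]–[6] and for nonparametric estimation [7]–[9]. To our knowledge, the corresponding question for networks has remained open: *given a graph, a bit budget for each link and a sample size for each node, what is the minimax risk at the sink?*

Three difficulties arise. Many workers can share a narrow link by adding their messages, so the answer is not a routing capacity. A data-rich region behind a narrow cut may carry a large amount of Fisher information and still be nearly useless. Finally, bottlenecks can be nested, and rounding errors accumulate as messages pass through them.

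Our answer takes the following form. When k coordinates are to be estimated, a worker whose minimum cut to the sink is λ bits contributes a fraction min{1, λ/k} of its samples, as though it had the network to itself. The only correction is that the most valuable set of workers behind a cut of at most k bits must be discarded. Our contributions are as follows.

- We prove an information inequality for every network, prior and interactive protocol (Theorem 1).
- We propose Q-TEAM (Algorithm 1), and obtain upper and lower risk bounds for every ellipsoid (Theorem 2).
- We determine the Sobolev minimax rate on every network up to a sublogarithmic factor in the number of workers, and up to constants when paths have bounded length. For finite-dimensional means, the bounds match up to logarithmic factors in the risk and the budgets (Theorem 3).
- We determine the Sobolev rate of a chain up to constants (Theorem 4). To reach the centralized rate, a chain needs Θ(log n) times as many bits per link as a star, even with unrestricted interaction.

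## II. Related Works

Lower bounds for distributed mean estimation were developed through data processing inequalities in [1]–[4] and through Fisher information in [5]. Cai and Wei [6] found sharp rates for a star with unequal budgets. Zhu and Lafferty [7] identified the three regimes of Sobolev estimation on a star, and adaptation was studied in [8], [9]. These are the closest earlier results. Their communication models have no relays. Section V recovers the three regimes of [7] as a special case.

Work on general topologies has mostly concerned computing a prescribed function of the inputs. Cut-set bounds for this task appear in [10], [11], and the accumulation of distortion in trees is analyzed in [11], [12]. Steiner tree packings govern the round complexity of several Boolean functions [13], and cuts and tree packings appear in bandwidth-limited stochastic optimization [14]. In estimation the protocol may choose which samples to use for each coordinate, which leads to a different quantity. Our chain bound is an interactive, high-dimensional relative of the streaming lower bound for the coin problem [15].

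We use several known tools. The converse relies on Borell's reverse hypercontractivity [16], whose use in information-theoretic converses was developed in [17], [18]. The combinatorial arguments use arborescence packing [19], uncrossing of minimum cuts [20] and heavy-path decomposition [21]. Unbiased rounding followed by Elias coding is taken from QSGD [22]. Unbiased rounding with a separate step size for each worker is used on a chain in [23].

## III. Problem Formulation and Proposed Algorithm

Let G = (V,E) be a connected undirected graph consisting of n ≥ 1 workers and a sink r. Link e has an integer budget $b_e\ge1$. Node v holds $m_v\ge0$ independent samples from $\mathcal N(\theta,I)$, summarized by their sum

$$X_v\sim\mathcal N(m_v\theta,\,m_vI).$$

We allow real $m_v$, which covers other noise levels by rescaling. The unknown sequence θ lies in the ellipsoid

$$\Theta=\Big\{\theta:\sum_j\theta_j^2/a_j^2\le1\Big\},\qquad a_1\ge a_2\ge\cdots\to0,$$

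where $a_j=0$ forces $\theta_j=0$. The choice $a_j=j^{-\alpha}$, with α > 0, is the Sobolev class in the white noise model. Logarithms are to base 2, and constants hidden in ≍ depend only on α.

All nodes share a random seed ω. At each step a node writes a bit on one of its links, waits for a bit on a specified link, or halts. Its choice depends on its data, on ω and on the bits it has seen. The seed and the earlier bits on a link determine who writes next on it and when the conversation ends. Thus the transcript $\Pi_e$ of link e ranges over a prefix-free set.

A protocol must terminate on every input and satisfy $\mathbb E_\theta|\Pi_e|\le b_e$ for all e and all θ ∈ Θ. The budget therefore bounds the expected number of bits in both directions together. The number of rounds is unrestricted. The sink outputs $\hat\theta$, and the minimax risk is

$$R=\inf_{\text{protocols}}\ \sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2 .$$

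Fix ω and a list $w=(w_e)$ of candidate transcripts. Let $\chi_v(x_v,w)$ be the indicator that node v, given data $x_v$ and the incoming bits of w, reproduces w on its own links. Induction over the steps of the run gives the usual factorization

$$\mathbf 1\{\Pi=w\}=\prod_{v\in V}\chi_v(X_v,w).\tag{1}$$

For U ⊆ V, let ∂U be the set of links with exactly one end in U. We write b(∂U) for their total budget and m(U) for the total sample size in U. The minimum cut between a worker v and the sink is

$$\lambda_v=\min\{b(\partial U):v\in U,\ r\notin U\},$$

and we put $\lambda_r=\infty$. For an integer k ≥ 1, the **effective sample size** is

$$N(k)=\min_{\substack{U\subseteq V\setminus\{r\}\\ b(\partial U)\le k}}\ \sum_{v\notin U}m_v\min\Big\{1,\frac{\lambda_v}{k}\Big\}.\tag{2}$$

The empty set is allowed in (2), and N is non-increasing. Let h be the largest number of workers on a simple path that avoids the sink, and set

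$$L=\min\{h,\lfloor\log 2n\rfloor\}.$$

A star has h = 1, a tree with s tiers has h ≤ 2s − 1, and h ≤ n always.

### A. Stochastic Quantization

For a step Δ > 0, define $Q_\Delta(x)=\Delta\lfloor x/\Delta+u\rfloor$, where u is a fresh uniform variable on [0,1). Then

$$\mathbb E\,Q_\Delta(x)=x,\qquad \operatorname{Var}Q_\Delta(x)\le\Delta^2/4.\tag{3}$$

The integer $z=Q_\Delta(x)/\Delta$ is sent as a sign bit followed by the Elias gamma code of |z| + 1. This takes at most $3+\log(1+z^2)$ bits.

### B. Q-TEAM Operations

A *team* is a subtree T of G, together with a leader in T and a path from the leader to the sink. Different teams may share nodes and may even coincide.

**Lemma 1.** *Let k, t ≥ 1 be integers with N(k) > 0. There is a list of tk teams, each with $m(T)\ge N(k)/(2t)$, such that every link e lies in at most $4b_e$ of the trees and in at most $tb_e$ of the paths.*

The construction is given in Appendix A. Root each team at its leader. Let $T_v$ be the subtree below and including v, and let $f_v=m(T_v)/m(T)$. The algorithm rounds finely inside a team, where errors accumulate. The leader then rounds once more, coarsely, before its message travels to the sink.

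> **Algorithm 1: Quantized Team Aggregation (Q-TEAM)**
>
> **Input:** integers k, t and a target error D > 0.
>
> 1. Form the teams of Lemma 1. Let J be the number of indices j with $a_j^2>D$. If J = 0, output zero. Otherwise put $\delta=\sqrt{D/J}$.
> 2. For each j = 1, …, J, use the seed to draw a team T uniformly from the list, and carry out steps 3–5.
> 3. Starting from the leaves, each v ∈ T adds $X_{v,j}/m(T)$ to the values received from its children.
> 4. Each non-leader v with $f_v>0$ rounds its sum with step $\Delta_v=\delta\sqrt{f_v/h}$ and sends the result to its parent.
> 5. The leader rounds its sum with step δ. The result is relayed unchanged to the sink and becomes $\hat\theta_j$.
> 6. Set $\hat\theta_j=0$ for j > J.

## IV. Minimax Analysis

For the converse, we run an arbitrary protocol on synthetic data generated from a few small pools of samples. We then show that the sink's view changes little in relative entropy. Disjoint regions of the network can share a pool, while nested regions use separate pools. We therefore first arrange the minimum cuts into a shallow hierarchy. A family of sets is *laminar* if any two members are nested or disjoint.

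**Lemma 2.** *Let U attain the minimum in (2), and write $\partial'C=\partial C\setminus\partial U$. There is a laminar family $\mathcal L$ of nonempty sets of workers outside U, with no nested sequence of more than L members, such that*

$$m(P_0)\le N(k),\qquad \sum_{C\in\mathcal L}m(P_C)\,b(\partial'C)\le2kN(k).\tag{4}$$

*Here $P_C$ consists of the nodes of C that lie in no smaller member, and $P_0$ consists of the nodes that lie in neither U nor any member.*

Next we describe how a pool is used. Fix M > 0 and a set P with m(P) ≤ M/2. Let $\gamma_P$ be the law of $X_P=(X_v)_{v\in P}$. Add M − m(P) fresh samples to those of P, and call the total sum Y. By sufficiency, the conditional law $K_P(\cdot\mid Y)$ of $X_P$ given Y does not depend on θ.

**Lemma 3.** *In finite dimension, for every θ, every measurable g with values in [0,1], and every law μ with $\mathrm{KL}(\mu\|\gamma_P)<\infty$,*

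$$\mathbb E_Y\log\int g\,dK_P(\cdot\mid Y)\ \ge\ \int\log g\,d\mu-\Big(1+\frac{2m(P)}M\Big)\mathrm{KL}(\mu\|\gamma_P).$$

The two lemmas are proved in Appendices B and C. For a random θ, write $\mathcal I(s)=I(\theta;\sqrt s\,\theta+\xi)$, with ξ an independent standard Gaussian. This is the information in s centralized samples.

**Theorem 1.** *Let θ have any prior on Θ that is supported on finitely many coordinates. For every protocol, every integer k ≥ 1 and every M > 0,*

$$I(\theta;\hat\theta)\le\mathcal I\big(N(k)+LM\big)+3k+\frac{4kN(k)}M .$$

Taking M = N(k) when this is positive, the whole network is worth at most (L+1)N(k) samples and 7k additional bits. The proof is in Appendix D. Combining this inequality with an analysis of Algorithm 1 gives the following risk bounds, in which division by zero yields +∞.

**Theorem 2.** *The following hold for every network and every ellipsoid.*

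*(a) For all integers J ≥ k ≥ 1,*

$$R\ge2^{-18}\min\Big\{a_J^2,\ \frac{J}{N(k)\,(1+Lk/J)}\Big\}.$$

*(b) Let D > 0, let J be the number of indices with $a_j^2>D$, and put $B=\sum_{j\le J}\big(5+\log(a_j^2/D)\big)$. If*

$$k\ge10B,\qquad tk\ge8J\log h,\qquad DN(k)\ge2tJ,\tag{5}$$

*then Q-TEAM respects every budget and has risk at most 3D.*

See Appendix E for the proof. We can now state the main result.

**Theorem 3.** *(a) For the Sobolev class $a_j=j^{-\alpha}$, define*

$$k_*=\min\{k\ge1:\ N(k)\le k^{2\alpha+1}\}.$$

*There are $c_1,c_2>0$, depending only on α, such that on every network*

$$c_1\,L^{-\frac{\alpha}{\alpha+1}}\;k_*^{-2\alpha}\ \le\ R\ \le\ c_2\,(\log2h)^{\frac{\alpha}{\alpha+1}}\;k_*^{-2\alpha}.\tag{6}$$

*(b) For the ball of radius ρ in $\mathbb R^d$, put $s=\lceil50+10\log(h+\rho^2m(V)/d)\rceil$. On every network,*

$$2^{-19}\min\Big\{\rho^2,\frac d{L\,N(d)}\Big\}\le R\le\min\Big\{\rho^2,\frac{6d}{N(sd)}\Big\}.$$

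Appendix F contains the proof. In part (b), multiplying all budgets by s turns N(sd) into the original N(d). The two sides therefore agree up to logarithmic factors in the risk and the budgets. The last theorem shows that the upper factor in (6) is sharp.

**Theorem 4.** *Consider a chain of n workers with a sink at one end. Each worker has m ≥ 1 samples, the sink has none, and each link has budget b. For the Sobolev class,*

$$R\asymp b^{-2\alpha}+\Big(\frac{\log2n}{nmb}\Big)^{\frac\alpha{\alpha+1}}+(nm)^{-\frac{2\alpha}{2\alpha+1}}.\tag{7}$$

This is proved in Appendix G. When $b=\lceil(nm)^{1/(2\alpha+1)}\rceil$, we have $k_*=b$, and (7) gives $R\asymp(\log2n)^{\alpha/(\alpha+1)}k_*^{-2\alpha}$.

## V. Results for Specific Topologies

We evaluate Theorem 3(a) on three networks in which the sink has no data and all other sample sizes are at least 1. Write

$$\Phi(s,b)=(sb)^{-\alpha/(\alpha+1)}+s^{-2\alpha/(2\alpha+1)}.$$

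### A. Star

With m samples per worker and b bits per link,

$$N(k)=m\,(n-\lfloor k/b\rfloor)_+\min\{1,b/k\}.$$

Since h = 1, we obtain $R\asymp(nb)^{-2\alpha}+\Phi(nm,b)$. These are the three regimes of [7], here for interactive protocols.

### B. Two-Tier Network

Suppose that g gateways each hold $m_0$ samples and have a link of β bits to the sink. Each gateway serves p devices, which have m samples and b bits each. Assume b ≤ β ≤ pb. The minimum cut is β for a gateway and b for a device.

Removing a fraction x of the contribution of one gateway and its devices to (2) costs at least xβ bits. Hence

$$N(k)\asymp gm_0\min\{1,\beta/k\}+gpm\min\{1,b/k\}\qquad(k\le g\beta/2),$$

and N(gβ) = 0. Since h ≤ 3,

$$R\asymp(g\beta)^{-2\alpha}+\min\{\Phi(gm_0,\beta),\ \Phi(gpm,b)\}.$$

Unless the first term dominates, the devices do as well as they would with direct links to the sink. This holds even when a gateway's link is no wider than that of a single device.

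### C. Grid

Place $n=s^2$ workers on a square grid, with m samples per worker and b bits per link. Connect the last worker of each row to the sink. Then $b\le\lambda_v\le4b$, and every row that meets a set U contributes a distinct link to ∂U.

It follows that $N(k)\asymp nm\min\{1,b/k\}$ for k ≤ sb/2, while N(sb) = 0. Up to the factors in (6), the risk is $(\sqrt n\,b)^{-2\alpha}+\Phi(nm,b)$.

## VI. Conclusion

The effective sample size (2) determines the minimax rate of Gaussian estimation on every undirected network, up to the logarithmic factors in Theorem 3. For Sobolev classes, Q-TEAM is optimal up to constants on networks of bounded path length and on uniform chains. The chain shows that the upper factor in (6) is necessary. We have not determined whether the factor involving L in the lower bound is necessary. Directed networks and sparse parameter classes also remain open.

## VII. Appendices

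### A. Proof of Lemma 1

We use the following theorem of Bang-Jensen, Frank and Jackson [19]. Suppose that every vertex other than r in a directed multigraph has in-degree at least its out-degree. Then there are k arc-disjoint out-arborescences rooted at r, not necessarily spanning, such that each v lies in at least min{k, λ(r,v)} of them. Here λ(r,v) is the maximum number of arc-disjoint paths from r to v.

Apply this with $b_e$ arcs in each direction for each link e. We obtain k trees containing r. Link e lies in at most $2b_e$ of them, and node v lies in at least $\min\{k,\lambda_v\}$.

Put $M_0=N(k)/(t+1)\ge N(k)/(2t)$. For each tree, list its nodes in depth-first order and lay intervals of lengths $m_v$ side by side. Cut their union into pieces of length $M_0$, discarding a remainder shorter than $M_0$.

Each piece overlaps the intervals of certain nodes in positive length. Take the part of the depth-first walk between the first visits to the earliest and latest of these nodes. Call a spanning tree of that part a *candidate*. Each candidate holds at least $M_0$ samples. Different pieces use different steps of the walk, and the walk crosses each tree link twice. Thus e lies in at most $4b_e$ candidates.

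Now form a flow network. Join a source to each candidate with capacity 1, and join each candidate to its nodes with infinite capacity. Give link e the capacity $tb_e$.

Suppose that the maximum flow to r is less than tk. A minimum cut then gives a set U of workers with

$$t\,b(\partial U)+\#\{\text{candidates not contained in }U\}<tk.$$

In particular, U is admissible in (2). All interval length belonging to nodes outside U lies in the pieces of the counted candidates or in the k remainders. Therefore

$$kN(k)\le\sum_{v\notin U}m_v\min\{k,\lambda_v\}<(tk+k)M_0=kN(k),$$

a contradiction. So there is an integral flow of value tk. Its path decomposition selects tk candidates and supplies their leaders and paths. ∎

### B. Proof of Lemma 2

Write $b'(C)=b(\partial'C)$, the cut function of G − U. For each worker v outside U, consider the sets of workers outside U that contain v. Let $C_v$ be an inclusion-minimal minimizer of b′ among them, and put $\lambda'_v=b'(C_v)$. Then $\lambda'_v\le\lambda_v$.

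*The sets $C_v$ are laminar.* If $u\in C_v$, submodularity gives

$$b'(C_u\cap C_v)\le\lambda'_u+\lambda'_v-b'(C_u\cup C_v)\le\lambda'_u.$$

Minimality then yields $C_u\subseteq C_v$. Also $\lambda'_u\le\lambda'_v$ in this case. If instead $u\notin C_v$ and $v\notin C_u$, we use

$$b'(C_u\setminus C_v)+b'(C_v\setminus C_u)\le\lambda'_u+\lambda'_v.$$

This shows that $C_u\setminus C_v$ is a minimizer for u, so $C_u$ and $C_v$ are disjoint.

*A nested sequence has at most h members.* Suppose $C_u\subsetneq C_v$, so that $v\notin C_u$. Assume that $C_v\setminus C_u$ has a connected component A not containing v. In G − U, let x be the budget between A and $C_u$, and let y be the budget between A and the complement of $C_v$.

Minimality of $C_v$ gives $b'(C_v\setminus A)=\lambda'_v+x-y>\lambda'_v$. But then $b'(C_u\cup A)=\lambda'_u-x+y<\lambda'_u$, which is impossible. Hence $C_v\setminus C_u$ is connected. The first inequality, with x = 0, also shows that $C_v$ is connected.

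In a nested sequence, it follows that every layer is connected, and so is the union of two consecutive layers. A simple path therefore visits all the layers, and there are at most h of them.

*Reducing the depth.* Let $\mathcal F=\{C_v:\lambda'_v\le k\}$, viewed as a forest under inclusion. For C ∈ $\mathcal F$, let $C^*$ be a child of largest cardinality, or the empty set if C has no child. Define

$$\tilde C=C\setminus C^*,\qquad \mathcal L=\{\tilde C:C\in\mathcal F\}.$$

Let A ⊊ C be members of $\mathcal F$. If $A\subseteq C^*$, then $\tilde A$ and $\tilde C$ are disjoint. Otherwise $\tilde A\subsetneq\tilde C$ and |A| ≤ |C|/2. So $\mathcal L$ is laminar, and its nested sequences have at most $\min\{h,\lfloor\log 2n\rfloor\}=L$ members.

Moreover, $P_{\tilde C}=\{v:C_v=C\}$. Every v in this set satisfies

$$b'(\tilde C)\le b'(C)+b'(C^*)\le2\lambda'_v\le2\min\{k,\lambda_v\}.$$

Multiplying by $m_v$ and summing gives the second bound in (4). Every node in $P_0$ lies outside U and has $\lambda_v>k$, which gives the first. ∎

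### C. Proof of Lemma 3

The case m(P) = 0 is trivial. Otherwise we use the following case of Borell's inequality [16]. If ξ, ξ′ are jointly Gaussian standard vectors with cross-covariance ηI, where 0 ≤ η < 1, and f ≥ 0 is bounded, then

$$\mathbb E\log\mathbb E[f(\xi)\mid\xi']\ge\frac1p\log\mathbb E f(\xi)^p,\qquad p=1-\eta^2.$$

Let $S=\sum_{v\in P}X_v$. After standardization, S and Y form such a pair with $\eta^2=m(P)/M$. Also, $X_P$ and Y are independent given S. Apply the inequality to $f=\mathbb E[g(X_P)\mid S]$. Since p ≤ 1, Jensen's inequality gives $\mathbb Ef^p\ge\mathbb Eg^p$. By the Gibbs variational principle,

$$\frac1p\log\int g^p\,d\gamma_P\ge\int\log g\,d\mu-\frac1p\mathrm{KL}(\mu\|\gamma_P).$$

Finally, $1/p\le1+2m(P)/M$ because m(P)/M ≤ 1/2. ∎

### D. Proof of Theorem 1

Coordinates on which the prior vanishes contain only noise, and we absorb them into ω. Since ω is independent of θ, it suffices to bound $I(\theta;\hat\theta\mid\omega)$.

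Fix ω. For a set F of links, let ℓ(F) be the expected total length of their transcripts, averaged over θ and the data. Then $H(\Pi_F)\le\ell(F)$, and the mean of ℓ(F) over ω is at most b(F).

For C ⊆ V, let $\chi_C(x_C,w)$ be the sum of $\prod_{v\in C}\chi_v$ over the transcripts of the links inside C, with the boundary transcript fixed to w. By (1),

$$\mathbf 1\{\Pi_{\partial C}=w\}=\chi_C(X_C,w)\,\chi_{V\setminus C}(X_{V\setminus C},w).$$

We only need strings w that occur for some input. For these, both factors take values in {0,1}.

*Step 1: synthetic data.* Take U and $\mathcal L$ from Lemma 2. Add U to the family if it is nonempty. Call U *large*, and likewise every other member C with $m(P_C)>M/2$. Delete all members strictly contained in a large member. Call the remaining members that are not large *small*. Number the levels of the resulting forest 1, 2, … from the outside inward.

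Given θ, draw $Y=(Y_1,\dots,Y_L)$ with independent components $Y_i\sim\mathcal N(M\theta,MI)$, independently of the data. Generate synthetic data as follows, independently for different members given Y.

- Nodes in $P_0$ keep their real data.
- For a small member C at level i, draw the data of $P_C$ from $K_{P_C}(\cdot\mid Y_i)$.
- For a large member C, choose for each possible boundary string w an input $x_C^w$ with $\chi_C(x_C^w,w)=1$. Draw w with probability proportional to $2^{-|w|}$, and give C the input $x_C^w$.

This procedure uses only $X_{P_0}$ and Y. Let $p_C(w)=\mathbb E[\chi_C(X_C,w)\mid\theta]$, and let $q_C(w)$ be the same expectation for the synthetic data given Y. Define

$$\Gamma_C=\mathbb E\log\frac{p_C(\Pi_{\partial C})}{q_C(\Pi_{\partial C})},$$

where Π comes from the real run. This expectation is well defined. Indeed $q_C\le1$, while $\Pr(\Pi_{\partial C}=w\mid\theta)\le p_C(w)\le1$ makes $\log p_C$ integrable.

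*Step 2: large members.* Kraft's inequality gives $q_C(w)\ge2^{-|w|}$. Hence

$$\Gamma_C\le\ell(\partial C).\tag{8}$$

*Step 3: small members.* Let C be small and at level i, put $P=P_C$, and let A range over the children of C. We claim that

$$\Gamma_C\le\sum_A\Gamma_A+\frac{2m(P)}M\,I(X_P;\Pi_{\partial C}\mid\theta).\tag{9}$$

Fix θ and a value w of $\Pi_{\partial C}$ of positive probability. Let σ list the transcripts of the links inside C that are not inside a single child. The pair (w,σ) specifies the boundary transcript of each child. For a value x of $X_P$, put

$$\bar g(x)=\sum_\sigma\prod_{v\in P}\chi_v\prod_Ap_A,\qquad g(x)=\sum_\sigma\prod_{v\in P}\chi_v\prod_Aq_A .$$

Both functions take values in [0,1]. The function g depends on Y only through $Y_{i+1},\dots,Y_L$, and

$$p_C(w)=\int\bar g\,d\gamma_P,\qquad q_C(w)=\int g\,dK_P(\cdot\mid Y_i).$$

By (1), the real conditional law of $X_P$ given (θ,w) is $d\mu=\bar g\,d\gamma_P/p_C(w)$. Given also $X_P=x$, the law of σ is proportional to the summands of $\bar g(x)$. Jensen's inequality therefore gives

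$$\log\frac{\bar g(x)}{g(x)}\le\mathbb E\Big[\sum_A\log\frac{p_A}{q_A}\ \Big|\ \theta,Y,w,x\Big].\tag{10}$$

Apply Lemma 3 in the variable $Y_i$, with the other pools fixed. Since $\int\log\bar g\,d\mu=\log p_C(w)+\mathrm{KL}(\mu\|\gamma_P)$, we obtain

$$\mathbb E_{Y_i}\log\frac{p_C(w)}{q_C(w)}\le\int\log\frac{\bar g}g\,d\mu+\frac{2m(P)}M\mathrm{KL}(\mu\|\gamma_P).$$

Insert (10) and average over the other pools, w and θ. This proves (9).

*Step 4: the sink.* Let Σ list the transcripts of the links that are not inside any member. The output is a function of $(X_{P_0},\Sigma)$. Given $(\theta,X_{P_0},Y)$, the real law of Σ is $\prod_{v\in P_0}\chi_v\prod_Cp_C$, where C ranges over the maximal members.

Replacing each $p_C$ by $q_C$ gives the law of Σ in the synthetic run. This is a probability law that depends only on $(X_{P_0},Y)$. The variational bound on conditional mutual information yields

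$$I(\theta;\hat\theta)\le I(\theta;X_{P_0},Y)+I(\theta;\Sigma\mid X_{P_0},Y)\le\mathcal I\big(m(P_0)+LM\big)+\sum_{C\text{ maximal}}\Gamma_C .$$

*Step 5: adding the costs.* For a small member,

$$I(X_{P_C};\Pi_{\partial C}\mid\theta)\le I(X_{P_C};\Pi_{\partial U}\mid\theta)+\ell(\partial'C).$$

The variables $X_{P_C}$ are independent given θ, so the first terms on the right sum to at most ℓ(∂U). Their coefficients in (9) are at most 1.

For a large member C ≠ U, we have $2m(P_C)/M>1$, so

$$\ell(\partial C)\le\ell(\partial C\cap\partial U)+\frac{2m(P_C)}M\ell(\partial'C).$$

These members are disjoint, so the first terms again sum to at most ℓ(∂U). The set U itself costs ℓ(∂U). Unrolling (8) and (9) now gives

$$\sum_{C\text{ maximal}}\Gamma_C\le3\ell(\partial U)+\frac2M\sum_{C\in\mathcal L}m(P_C)\,\ell(\partial'C).$$

Average over ω. Then use b(∂U) ≤ k, both bounds in (4), and the monotonicity of $\mathcal I$. ∎

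### E. Proof of Theorem 2

*(a)* Assume $a_J>0$. Let θ be uniform on the cube $[-\tau,\tau]^J$, where $\tau^2=a_J^2/J$. This cube lies in Θ. The Gaussian capacity bound gives $\mathcal I(s)\le\frac J2\log(1+s\tau^2)$. If a protocol has Bayes risk $R'$, the maximum entropy property of the Gaussian gives

$$I(\theta;\hat\theta)\ge J\log(2\tau)-\frac J2\log\frac{2\pi eR'}J=\frac J2\log\frac{2a_J^2}{\pi eR'}.$$

Apply Theorem 1 and let M decrease to kN(k)/J. The additional bits number at most 3k + 4J ≤ 7J. With $s=N(k)(1+Lk/J)$, we conclude that

$$R'\ge\frac{2^{-13}}{\pi e}\cdot\frac{a_J^2}{1+sa_J^2/J}\ge2^{-18}\min\{a_J^2,J/s\}.$$

*(b)* If J = 0, the zero estimate has risk at most D. Otherwise, fix a coordinate j ≤ J and its team T. Lemma 1 and (5) give $1/m(T)\le\delta^2$.

A simple path in G has at most 2h links, so the non-leaders occupy at most 2h levels of T. It follows that $\sum f_u\le2h$ over all non-leaders u. Similarly, $\sum_{u\in T_v}f_u\le2hf_v$ for each non-leader v.

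By (3), the rounding errors are uncorrelated with one another and with the data. Thus $\hat\theta_j$ is unbiased, with variance at most

$$\delta^2+\delta^2/2+\delta^2/4\le2\delta^2.$$

The total risk is at most $2J\delta^2+a_{J+1}^2\le3D$.

It remains to check the budgets. The value sent by a non-leader v has second moment at most

$$f_v^2\theta_j^2+f_v\delta^2+f_v\delta^2/2\le f_v(\theta_j^2+2\delta^2).$$

The corresponding integer has second moment at most $h(\theta_j^2/\delta^2+2)$. For the leader's integer, the bound is $\theta_j^2/\delta^2+2$. Put $B_j=3+\log(3+\theta_j^2/\delta^2)$. By Jensen's inequality, the expected message length is at most $B_j+\log h$ on a tree link and at most $B_j$ on a path link.

Since $a_j^2>D=J\delta^2$,

$$3+\frac{\theta_j^2}{\delta^2}\le\frac{a_j^2}D\Big(3+\frac{J\theta_j^2}{a_j^2}\Big).$$

Concavity and θ ∈ Θ give $\sum_{j\le J}\log(3+J\theta_j^2/a_j^2)\le2J$. Hence $\sum_jB_j\le B$.

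Each team is drawn uniformly from a list of tk. By Lemma 1 and (5), the expected load on link e is at most

$$\frac{4b_e}{tk}(B+J\log h)+\frac{b_e}kB\le b_e\Big(\frac{5B}k+\frac{4J\log h}{tk}\Big)\le b_e.\qquad∎$$

### F. Proof of Theorem 3

*(a) Lower bound.* In Theorem 2(a), take $k=k_*$ and J = uk, where $u=\lceil L^{1/(2\alpha+2)}\rceil\le L$. Using $N(k)\le k^{2\alpha+1}$, we have

$$a_J^2\ge4^{-\alpha}L^{-\frac\alpha{\alpha+1}}k^{-2\alpha},\qquad \frac J{N(k)(1+L/u)}\ge\frac{u^2}{2L}k^{-2\alpha}\ge\frac12L^{-\frac\alpha{\alpha+1}}k^{-2\alpha}.$$

*Upper bound.* Put Λ = log 2h and $A=\max\{18,(50+30\alpha)^{2\alpha}\}$. For any k with N = N(k) > 0, we claim that

$$R\le3D,\qquad D=A\Big[k^{-2\alpha}+N^{-\frac{2\alpha}{2\alpha+1}}+\Big(\frac\Lambda{kN}\Big)^{\frac\alpha{\alpha+1}}\Big].\tag{11}$$

We verify (5) with $x=D^{-1/(2\alpha)}$ and $t=\lceil8x\Lambda/k\rceil$. Since J ≤ x, the second condition holds. The first term of D gives x ≤ k/(50+30α), so

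$$B\le5x+2\alpha\int_0^x\log(x/y)\,dy\le(5+3\alpha)x\le k/10.$$

The other two terms give D/x ≥ A/N and $D/x^2\ge A\Lambda/(kN)$. Therefore

$$\frac{2tJ}N\le\frac{2x}N+\frac{16x^2\Lambda}{kN}\le\frac{18D}A\le D.$$

This proves (11). If $k_*=1$, the zero estimate suffices for (6). Otherwise apply (11) with $k=k_*-1\ge k_*/2$, for which $N(k)>k^{2\alpha+1}$.

*(b)* The lower bound is Theorem 2(a) with J = k = d. The zero estimate gives R ≤ ρ². If N(sd) > 0, take k = sd, t = 1 and D = 2d/N(k). Then J ∈ {0,d} and D ≥ 2d/m(V). The definition of s ensures (5), so R ≤ 3D. ∎

### G. Proof of Theorem 4

On the chain, h = n. Also N(k) = nm for k < b, and N(b) = 0. The upper bound follows from (11) with k = b − 1, or from the zero estimate if b = 1. Theorem 2(a) with J = k = b gives $R\ge2^{-18}b^{-2\alpha}$. We derive the other two lower bounds from the van Trees argument [24].

*Step 1: reduction to Fisher information.* Number the workers 1, …, n toward the sink. Let $\Pi_i$ be the transcript of the link following worker i. For an integer J ≥ 1, put $\tau^2=J^{-2\alpha-1}$ and use the prior density

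$$\varpi(\theta)=\prod_{j\le J}\tau^{-1}\cos^2\frac{\pi\theta_j}{2\tau}\qquad\text{on }[-\tau,\tau]^J\subseteq\Theta.$$

Absorb the remaining coordinates of the data into ω, and project $\hat\theta$ onto the cube. Define

$$Z_v=X_v-m\theta,\qquad F=\mathbb E\Big\|\mathbb E\Big[\sum_vZ_v\ \Big|\ \theta,\omega,\Pi_n\Big]\Big\|^2 .$$

Integration by parts gives $\mathbb E\langle\hat\theta-\theta,\nabla\ln\varpi+\sum_vZ_v\rangle=J$. We may replace $\sum_vZ_v$ here by its conditional expectation in the definition of F. That conditional expectation is orthogonal to $\nabla\ln\varpi$, and $\mathbb E\|\nabla\ln\varpi\|^2=\pi^2J/\tau^2$. By Cauchy–Schwarz,

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac1{\pi^2J^{2\alpha}+F/J^2}.\tag{12}$$

Clearly F ≤ Jnm. Taking $J=\lceil(nm)^{1/(2\alpha+1)}\rceil$ gives the third term of (7). We will also prove that, for every J,

$$F\le\bar F:=\frac{17\,nmb}{1+\lfloor\log_3n\rfloor}.\tag{13}$$

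Since $\bar F\ge1$, taking $J=\lceil\bar F^{1/(2\alpha+2)}\rceil$ in (12) then gives the middle term.

*Step 2: one length scale.* From now on, conditioning on (θ,ω) is implicit. Extend the notation to all integers as follows. Workers outside [1,n] have no data, $\Pi_i$ is constant for i ≤ 0, and $\Pi_i=\Pi_n$ for i > n.

Fix an integer 1 ≤ s ≤ n. The block of workers (i, i+3s] has boundary transcripts $\Pi_i$ and $\Pi_{i+3s}$. Let $A_{i,s}=(i+s,i+2s]$ be its middle third, and put

$$S_i=\sum_{v\in A_{i,s}}Z_v,\qquad g_i=\mathbb E[S_i\mid\Pi_i,\Pi_{i+3s}].$$

Consider the indices i in one residue class modulo 3s. Their blocks partition the chain, and their boundary transcripts include $\Pi_n$. By (1), given all these transcripts, the blocks have independent data, and the conditional mean of $S_i$ is $g_i$. Thus $\mathbb E\langle g_i,g_{i'}\rangle=\mathbb E\langle S_i,S_{i'}\rangle=0$ for distinct i, i′ in the class. Jensen's inequality gives

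$$\mathbb E\Big\|\mathbb E\Big[\sum_{i\text{ in the class}}S_i\ \Big|\ \Pi_n\Big]\Big\|^2\le\sum_{i\text{ in the class}}\mathbb E\|g_i\|^2 .$$

A law with mean y has relative entropy at least $\|y\|^2/(2\sigma^2)$ nats from $\mathcal N(0,\sigma^2I)$. Each coordinate of $S_i$ has variance at most sm, so

$$\mathbb E\|g_i\|^2\le2sm\ln2\cdot I(X_{A_{i,s}};\Pi_i,\Pi_{i+3s}).$$

Every worker belongs to exactly s middle thirds, so $\sum_vZ_v=s^{-1}\sum_iS_i$. Cauchy–Schwarz over the 3s residue classes now yields

$$F\le6m\ln2\,\sum_iI(X_{A_{i,s}};\Pi_i,\Pi_{i+3s}).\tag{14}$$

*Step 3: summing over scales.* Let s range over the powers of 3 in [1,n]. With j = i + 3s, split each term of (14) as

$$I(X_{A_{i,s}};\Pi_i)+I(X_{A_{i,s}};\Pi_j\mid\Pi_i).$$

For fixed i, the sets $A_{i,s}$ are disjoint. By independence of the data, the first terms sum over s to at most $H(\Pi_i)\le b$. They vanish unless 1 ≤ i ≤ n.

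By (1), $(\Pi_{j-3s},X_{A_{i,s}})\to\Pi_{j-s}\to\Pi_j$ is a Markov chain. The second term is therefore at most

$$H(\Pi_j\mid\Pi_{j-3s})-H(\Pi_j\mid\Pi_{j-s}).$$

For fixed j, these bounds telescope over s to at most $H(\Pi_j)\le b$. The second terms vanish unless 1 ≤ j ≤ 3n.

Summing (14) over all scales gives

$$(1+\lfloor\log_3n\rfloor)\,F\le6m\ln2\cdot4nb\le17\,nmb,$$

which is (13). ∎
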